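# Near-Optimal Sampling under State-Dependent Heavy-Tailed Noise and Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-log-concave sampling to relative Fisher information (FI) $\varepsilon$ when curvature may grow with the gradient and gradient noise has only a state-dependent $p$-th moment, $1<p\le2$. Let $q=p/(p-1)$. Sahin et al. (2026) need $\mathcal O(\varepsilon^{-2-q/2})$ oracle calls under a uniform noise bound, and $\mathcal O(\varepsilon^{-2-3q/2})$ when the bound grows with distance. Under the same assumptions, we reduce these counts to $\widetilde{\mathcal O}(\varepsilon^{-(q+1)/2})$ and $\widetilde{\mathcal O}(\varepsilon^{-q-1/2})$, with smaller powers of the dimension. We then prove that both exponents are optimal over the full generalized-smooth class, already in logarithmic dimension. For $p=2$, the rates $\varepsilon^{-3}$ and $\varepsilon^{-5}$ become $\varepsilon^{-3/2}$ and $\varepsilon^{-5/2}$.

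## 1 Introduction

Our task is to sample from $\pi\propto e^{-V}$ on $\mathbb R^d$ using noisy gradients of a non-convex potential $V$. Following Balasubramanian et al. (2022), we seek an output law with small FI relative to $\pi$. For exact, globally Lipschitz gradients, the optimal dependence on accuracy in high dimension is $\varepsilon^{-1+o(1)}$ (Chewi et al., 2023; Chewi and Wibisono, 2026).

Sahin et al. (2026) removed both restrictions. Their robust adaptive Langevin Monte Carlo method (RA-LMC) allows curvature of order $L_0+L_1\|\nabla V\|^\gamma$ with $\gamma\le1$, and noise with $p$-th moment at most $B\|x-x_{\rm ref}\|^p+G$. To our knowledge, their Theorem 3.4 is the best guarantee in this setting, and no matching lower bound is known. How many oracle calls does the problem require?

Each side of the question has an obstacle. The analysis of RA-LMC charges the full mean-squared error of every drift estimate, which forces large batches. Rejection methods are sensitive only to bias, but their stochastic-gradient guarantees are in total variation, which does not control FI. On the other side, the usual two-point lower bound measures the cost of detecting a single small slope. It falls short of the answer by a factor $\varepsilon^{-1/2}$.

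### 1.1 Contributions

- **A faster sampler.** For every $p$ and $\gamma$, a screened proximal sampler improves the powers of $1/\varepsilon$, $d$, and the smoothness constant in the RA-LMC bound (Theorem 3.1).
- **A derivative estimate for clipping.** We bound the gradient of the log-density error in first-order rejection sampling, with no regularity assumption on the noise (Lemmas A.3 and A.4).
- **Matching lower bounds.** At $\gamma=1$, no algorithm improves our accuracy exponents, for any $p$ and either type of noise (Theorem 3.2).

The table gives the rates at $\gamma=1$ with initial KL divergence $\mathcal O(d)$, omitting logarithms.

| Noise | RA-LMC | Theorem 3.1 | Theorem 3.2 |
|---|---|---|---|
| $B=0<G$ | $d^{5+q/2}\varepsilon^{-2-q/2}$ | $d^2\varepsilon^{-(q+1)/2}+d^3\varepsilon^{-1}$ | $\varepsilon^{-(q+1)/2}$ |
| $B>0$ | $d^{5+5q/2}\varepsilon^{-2-3q/2}$ | $d^{2+q}\varepsilon^{-q-1/2}$ | $\varepsilon^{-q-1/2}$ |

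## 2 Preliminaries

**Notation:** Throughout, $V\in C^1(\mathbb R^d)$ and $e^{-V}$ is integrable. We write $Z$ for a standard Gaussian vector, $\mathrm{clip}$ for projection onto $[-1,1]$, and $\theta_0=\arccos0$. Set
$$q=\frac p{p-1},\qquad \alpha=\begin{cases}(q+1)/2,&B=0,\\ q+1/2,&B>0.\end{cases}$$

**Definition 2.1.** For $f=d\mu/d\pi$, let $\mathrm{KL}(\mu\|\pi)=\int f\log f\,d\pi$ and $\mathrm{FI}(\mu\|\pi)=4\int\|\nabla\sqrt f\|^2d\pi$. These are infinite when the required density or weak gradient does not exist.

**Assumption 2.2 (Generalized smoothness; Chen et al., 2023).** For some $L_0,L_1\ge0$ and $\gamma\in[0,1]$, and all $x,y$,
$$\|\nabla V(y)-\nabla V(x)\|\le\|y-x\|\Big(L_0+L_1\sup_{z\in[x,y]}\|\nabla V(z)\|^\gamma\Big).$$

Put $\Lambda=\max\{1,L_0,L_1\}$. Up to a factor of two in $\Lambda$, the class with $\gamma=1$ contains all the others.

**Assumption 2.3 (BG-$p$ oracle; Sahin et al., 2026).** For some $1<p\le2$ and $B,G\ge0$, and all $x$,
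$$\mathbb E\,\mathcal G(x,\xi)=\nabla V(x),\qquad \mathbb E\|\mathcal G(x,\xi)-\nabla V(x)\|^p\le B\|x-x_{\rm ref}\|^p+G.$$

**Oracle Model:** Every call uses a fresh $\xi$, and $Q$ counts the calls. The algorithm can draw from an initial law $\mu_0$ with $\mathrm{KL}(\mu_0\|\pi)\le K_0$. When $B>0$, we also assume $\mathbb E_{\mu_0}\|X-x_{\rm ref}\|^2\le M_{2,0}$. As for RA-LMC, all these constants are known.

## 3 Methods

We first give the algorithm and its guarantee, and then the lower bound.

### 3.1 Screened Proximal Sampling

Let $\bar{\mathcal G}(x)$ denote a fresh average of $b$ oracle calls. We use the proximal sampler of Lee et al. (2021). Its backward step is the clipped first-order rejection sampler of Chen et al. (2026a,b), with the proposal centered at its input $y$.

**Backward step $\mathsf R_y$.**

1. Draw $u\sim\mathcal N(0,I)$ and $m\sim\mathrm{Poisson}(2\theta_0)$.
2. For $1\le i\le m$, draw $\theta_i\sim\mathrm{Unif}[0,\theta_0]$ and $z_i\sim\mathcal N(0,I)$, and set
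$$u_i=u\cos\theta_i+z_i\sin\theta_i,\qquad v_i=u\sin\theta_i-z_i\cos\theta_i,$$
$$W_i=\mathrm{clip}\big(\sqrt h\,\langle\bar{\mathcal G}(y+\sqrt h\,u_i),v_i\rangle\big).$$
3. Return $y+\sqrt h\,u$ with probability $\prod_i(1-W_i)/2$. Otherwise repeat from step 1.

To handle growing curvature and noise, we discard runs that reach a steep or distant point.

**Screened proximal sampler.** Draw $X_0\sim\mu_0$ and $J\sim\mathrm{Unif}\{1,\dots,N\}$. For $k=0,\dots,J-1$:

1. *Screen.* Abort if $\|X_k-x_{\rm ref}\|>R$, or if the median of $2\ell+5$ independent copies of $\|\bar{\mathcal G}(X_k)\|$ exceeds $60M$.
2. *Move.* Draw $Y_k\sim\mathcal N(X_k,hI)$ and $X_{k+1}\sim\mathsf R_{Y_k}$.

Output $X_J$. After an abort, restart with a new $X_0$ and $J$.

**Theorem 3.1.** *Suppose Assumptions 2.2 and 2.3 hold and $0<\varepsilon\le1$. Put $K_*=1+K_0$ and $M_*=[\Lambda(d+K_0)]^{1/(2-\gamma)}$. The parameters can be chosen so that the output law $\nu$ satisfies $\mathrm{FI}(\nu\|\pi)\le\varepsilon$ and*
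$$\mathbb EQ=\widetilde{\mathcal O}\left(\frac{K_*M_*^2}{\varepsilon}+\frac{K_*M_*}{\varepsilon^{(q+1)/2}}\left[G^{\frac1{p-1}}+B^{\frac1{p-1}}\Big(M_{2,0}+\frac{K_*^2}{\varepsilon}\Big)^{q/2}\right]\right).$$
*The notation hides a constant and a power of $\log(2+dK_*\Lambda/\varepsilon)$, both determined by $p$. At most two draws from $\mu_0$ are used in expectation.*

Theorem A.1 gives the parameter choices, and Appendix A.3 the proof.

**Remark 1.** When $K_0=\mathcal O(d)$, the leading term as $\varepsilon\downarrow0$ is
$$G^{\frac1{p-1}}\,d\,(\Lambda d)^{\frac1{2-\gamma}}\varepsilon^{-\alpha}\quad(B=0<G),\qquad B^{\frac1{p-1}}\,d^{1+q}(\Lambda d)^{\frac1{2-\gamma}}\varepsilon^{-\alpha}\quad(B>0).$$
The corresponding powers of $d$ for RA-LMC are $1+\frac{8+\gamma q}{4-2\gamma}$ and $\frac{(2+q)(6-\gamma)}{4-2\gamma}$, and its powers of $\Lambda$ exceed four. With exact gradients we obtain $\widetilde{\mathcal O}(d(\Lambda d)^{2/(2-\gamma)}/\varepsilon)$, compared with $\mathcal O((\Lambda d)^{4/(2-\gamma)}/\varepsilon^2)$ in Sahin et al. (2026, Theorem 3.3).

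### 3.2 Lower Bounds under Generalized Smoothness

**Theorem 3.2.** *Fix $p\in(1,2]$, $\gamma\in[0,1]$, and $B,G\ge0$ with $B+G>0$. There is a constant $C$ such that, for all sufficiently small $\varepsilon$, the following holds in some dimension $d\le C\log(1/\varepsilon)$.*

*Let $L_0=L_1=M_{2,0}=1$ and $K_0=C\log^2(1/\varepsilon)$, and let $\mu_0$ be uniform on the unit ball about $x_{\rm ref}$. Any randomized adaptive algorithm that achieves FI at most $\varepsilon$ on every instance with these parameters has, on some instance,*
$$\mathbb EQ\ge\frac{\varepsilon^{-\alpha_\gamma}}{\log^C(1/\varepsilon)},\qquad \alpha_\gamma=\max\Big\{\frac{2-\gamma}{5-4\gamma}\,\alpha,\ \alpha-\frac12\Big\}.$$

The hard target concentrates near a random graph with $n$ layers, where $n\approx\varepsilon^{-1/2}$ at $\gamma=1$. The potential changes by order $1/n$ along each edge, and learning the sign of one change costs about $\varepsilon^{-(\alpha-1/2)}$ calls. The graph looks like a tree to the algorithm, so finding a low-potential vertex requires about $n$ signs. Generalized smoothness permits steep walls around the graph, which prevent the algorithm from measuring potential differences along shortcuts. The proof is in Appendix A.4.

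**Remark 2.** On these instances Theorem 3.1 gives $\widetilde{\mathcal O}(\varepsilon^{-\alpha})$. Since $\alpha_1=\alpha$, the bounds match up to logarithms at $\gamma=1$. In particular, no bound polynomial in $d$ and $K_0$ has a smaller accuracy exponent. For $\gamma<1$, the exponents differ by at most $1/2$, and the difference vanishes as $\gamma\uparrow1$.

## 4 Conclusion

Over the full generalized-smooth class with BG-$p$ noise, the optimal accuracy exponent is $\frac{2p-1}{2(p-1)}$ for $B=0<G$ and $\frac{3p-1}{2(p-1)}$ for $B>0$. We have not determined the optimal exponent for fixed $\gamma<1$ or in fixed dimension, nor the optimal power of $d$.

## A Full Theorem Statements and Proofs

### A.1 Conventions and cited inequalities

Unless stated otherwise, $C$ is an absolute constant that may change between lines. The norm $\|\cdot\|_2$ is the $L^2$ norm under the standard Gaussian law. Hessian bounds hold almost everywhere. The Poincaré constant $C_P(\mu)$ is the least constant with $\mathrm{Var}_\mu g\le C_P\,\mathbb E_\mu\|\nabla g\|^2$. We use standard Gaussian inequalities and the following facts.

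**(F1)** Independent centered random vectors satisfy $\mathbb E\|\sum X_i\|^p\le2\sum\mathbb E\|X_i\|^p$ for $1\le p\le2$. The scalar case is due to von Bahr and Esseen (1965). The vector case follows by averaging over Gaussian projections.

**(F2)** The Donsker–Varadhan inequality is $\mathbb E_\mu g\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^g$. Consequently, if $g$ is sub-Gaussian under $\nu$ with variance proxy $s^2$, then $|\mathbb E_\mu g-\mathbb E_\nu g|^2\le2s^2\,\mathrm{KL}(\mu\|\nu)$.

**(F3)** A log-concave law has $C_P\le C\,\mathbb E\|X-\mathbb EX\|^2$ (Kannan et al., 1995). Reweighting any law by a function with values in $[1/c,c]$ multiplies $C_P$ by at most $c^2$ (Holley–Stroock).

**(F4)** If independent $m\times m$ matrices satisfy $0\preceq X_i\preceq sI$ and $\sum\mathbb EX_i=I$, then $\sum X_i\succeq I/2$ with probability at least $1-me^{-1/(8s)}$ (Tropp, 2012).

### A.2 Parameter schedule and complete guarantee

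Fix a small absolute constant $c_0$ and large absolute constants $C_1,C_2$. For an integer $\ell\ge2$, put
$$K=K_0+\ell,\quad \bar d=\lceil d+C_1K\rceil,\quad M=(2\Lambda\bar d)^{\frac1{2-\gamma}},\quad h=\frac{c_0}{\ell M^2},\quad N=\Big\lceil\frac K{\varepsilon h}\Big\rceil.$$
Choose the least $\ell$ with $e^\ell\ge8N$. Then $\ell=\mathcal O(\log(2+dK_*\Lambda/\varepsilon))$ and $e^{-\ell}\le\varepsilon h$.

If $B>0$, set $R=C_2(\sqrt{M_{2,0}}+K/\sqrt\varepsilon)$ and $\sigma^p=BR^p+G$. If $B=0$, set $R=\infty$ and $\sigma^p=G$. Finally, let
$$b=1+\big\lfloor M^{-1}(2\sigma^p/\sqrt\varepsilon)^{1/(p-1)}\big\rfloor.$$

**Theorem A.1.** *Under the assumptions of Theorem 3.1, each run aborts with probability at most $1/2$, and*
$$\mathrm{FI}(\nu\|\pi)\le C\varepsilon,\qquad \mathbb EQ\le C\ell Nb.$$

Theorem 3.1 follows by substituting the schedule with $\varepsilon/C$ in place of $\varepsilon$.

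### A.3 Proof of Theorem A.1

We analyze the screen, bound the error of the backward step, and convert that error into an entropy inequality. Summing the inequality controls both FI and the abort probability. The constants $C$ below do not depend on $C_1,C_2$.

#### A.3.1 Gradient tails and the screen

Write $\Gamma=\|\nabla V\|$. Assumption 2.2 makes $\nabla V$ locally Lipschitz. The choice of $M$, followed by Grönwall's inequality along segments, gives
$$\|\nabla^2V\|\le\frac M{\bar d}(M+\Gamma),\qquad M+\Gamma(y)\le(M+\Gamma(x))\,e^{M\|y-x\|/\bar d}.\tag{1}$$
By (F1) and the choice of $b$,
$$\mathbb E\|\bar{\mathcal G}(x)-\nabla V(x)\|^p\le\sqrt\varepsilon\,M^{p-1}\max\{1,\|x-x_{\rm ref}\|/R\}^p.\tag{2}$$

**Lemma A.2.** *We have $\pi(\Gamma>45M)\le e^{-\bar d}$. Moreover, let $\|x-x_{\rm ref}\|\le R$.*

- *If $\Gamma(x)\le45M$, the screen fails with probability at most $e^{-\ell}$.*
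- *If $\Gamma(x)>120M$, the screen passes with probability at most $64e^{-\ell}M^2/\Gamma(x)^2$.*

*Proof.* For $t\ge M$, let $\omega$ equal $0$ below $t$, equal $1$ above $t(1+1/\bar d)$, and be linear in between. The bounded field $\omega(\Gamma)\nabla V/\Gamma$ vanishes on $\{\Gamma\le t\}$. Elsewhere, by (1), its divergence has absolute value at most
$$\frac{2M}{\bar d}\big(\Gamma\omega'(\Gamma)+d\big)\le6M.$$
Integration by parts against $\pi$, with expanding spatial cutoffs, yields
$$t\,\pi\big(\Gamma>t(1+1/\bar d)\big)\le\mathbb E_\pi[\Gamma\omega(\Gamma)]\le6M\,\pi(\Gamma>t).$$
Iterate $\bar d$ times from $t=6eM$, and use $6e^2<45$.

Inside the ball, (2) bounds the mean error norm of a minibatch by $M$. Put $m=2\ell+5$. Failure in the first case needs at least $m/2$ errors of size $15M$, which has probability at most $(4/15)^{m/2}$. Passing in the second case needs at least $m/2$ errors of size $\Gamma(x)/2$, which has probability at most $(8M/\Gamma(x))^{m/2}$. Both claims follow. ∎

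#### A.3.2 Error of the clipped backward step

For a function $F(u,v)$ on $\mathbb R^d\times\mathbb R^d$, define
$$\mathcal TF(u)=\int_0^{\theta_0}\mathbb E\,F(u\cos\theta+Z\sin\theta,\ u\sin\theta-Z\cos\theta)\,d\theta.$$
Orthogonal invariance makes $\mathcal T$ bounded between the Gaussian $L^2$ spaces. The next lemma needs no regularity in $u$.

**Lemma A.3 (Gaussian averaging).** *If $F\in L^2$ is odd in $v$ and $\nabla_vF\in L^2$, then $\mathcal TF$ has Gaussian mean zero and $\|\nabla\mathcal TF\|_2\le C\|\nabla_vF\|_2$.*

*Proof.* Expand $F=\sum F_{\mathbf a,\mathbf b}H_{\mathbf a}(u)H_{\mathbf b}(v)$ in orthonormal Hermite polynomials. Oddness removes the terms with $\mathbf b=0$.

At angle $\theta$, the expectation defining $\mathcal T$ sends $e^{\langle s,u\rangle+\langle t,v\rangle-(\|s\|^2+\|t\|^2)/2}$ to $e^{\langle w,u\rangle-\|w\|^2/2}$, where $w=s\cos\theta+t\sin\theta$. Comparing coefficients gives, for a multi-index $\mathbf k$ with $|\mathbf k|=n$,
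$$(\mathcal TF)_{\mathbf k}=\sum_{0\ne\mathbf b\le\mathbf k}I_{n,|\mathbf b|}\binom{\mathbf k}{\mathbf b}^{1/2}F_{\mathbf k-\mathbf b,\mathbf b},\qquad I_{n,j}=\int_0^{\theta_0}\cos^{n-j}\theta\,\sin^j\theta\,d\theta.$$
In particular, the constant coefficient vanishes.

The logarithm of the last integrand has second derivative at most $-n$. Hence $I_{n,j}$ is at most $C/\sqrt n$ times the maximum of the integrand. By Stirling's formula,
$$nI_{n,j}^2\binom nj\le C\binom nj\Big(\frac jn\Big)^j\Big(1-\frac jn\Big)^{n-j}\le\frac C{\sqrt{1+\min\{j,n-j\}}}.$$
Cauchy–Schwarz and Vandermonde's identity $\sum_{|\mathbf b|=j}\binom{\mathbf k}{\mathbf b}=\binom nj$ now give
$$n(\mathcal TF)_{\mathbf k}^2\le\Big(\sum_{j=1}^n\frac C{j\sqrt{1+\min\{j,n-j\}}}\Big)\sum_{\mathbf b\le\mathbf k}|\mathbf b|\,F_{\mathbf k-\mathbf b,\mathbf b}^2.$$
The first factor is bounded uniformly in $n$. Summing over $\mathbf k$ proves the claim. ∎

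Let $g=\sqrt h\,\bar{\mathcal G}(y+\sqrt h\,u)$, and put $F_y(u,v)=\mathbb E\,\mathrm{clip}\langle g,v\rangle$ and $w_y=\mathcal TF_y$. Then $|w_y|\le\theta_0<2$. By the Poisson generating function, the backward step accepts $u$ with probability $e^{-\theta_0-w_y(u)}$.

The step therefore costs $\mathcal O(b)$ calls in expectation. Its accepted value of $u$ has density proportional to $e^{-w_y}$ relative to $\mathcal N(0,I)$, and this density is at most $e^4$.

Define the log-density error and a local error budget by
$$\Delta_y(u)=V(y+\sqrt h\,u)-\mathbb EV(y+\sqrt hZ)-w_y(u),$$
$$\eta(x)=\mathbb E\|\nabla\Delta_{x+\sqrt hZ}\|_2^2+\mathbb E\big(|V(x+\sqrt{2h}Z)-V(x)|-2\big)_+.$$
By (1) and (2), the functions involved grow at most exponentially, so their Gaussian integrals exist.

**Lemma A.4.** *Each $\Delta_y$ has Gaussian mean zero. For every $x$,*
$$\eta(x)\,\mathbb P(\text{the screen passes at }x)\le C\varepsilon h.$$

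*Proof.* Unbiasedness and the fundamental theorem of calculus in $\theta$ give $\Delta_y=\mathcal TF$, where
$$F(u,v)=\mathbb E\big[\langle g,v\rangle-\mathrm{clip}\langle g,v\rangle\big],\qquad\nabla_vF=\mathbb E\big[g\,\mathbf 1\{|\langle g,v\rangle|>1\}\big].$$
This $F$ is odd in $v$. For fixed $g$, the $L^2$ norm in $v$ of the last integrand is at most $\Psi(\|g\|)$, where $\Psi(t)=\sqrt2\,te^{-1/(4t^2)}$. The function $\Psi$ is increasing and satisfies $\Psi(t)\le Ct^p$. Thus $\Psi(s+t)\le\Psi(2s)+Ct^p$.

We may assume $\|x-x_{\rm ref}\|\le R$. Put $x'=x+\sqrt{2h}Z$, and note that $2hd\le1\le R$. Lemma A.3, Minkowski's inequality, and (2) give
$$\mathbb E\|\nabla\Delta_{x+\sqrt hZ}\|_2^2\le C\,\mathbb E\,\Psi(2\sqrt h\,\Gamma(x'))^2+Ch^p\varepsilon M^{2p-2}.$$
The last term is at most $C\varepsilon h$. Hence $\eta(x)\le C\varepsilon h+C\,\mathbb E\,\Xi$, where
$$\Xi=\Psi(2\sqrt h\,\Gamma(x'))^2+(|V(x')-V(x)|-2)_+.$$

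Let $\Theta=(1+\|Z\|^2/\bar d)e^{\|Z\|/\bar d}$, so that $\mathbb E\Theta^4\le C$. By (1) and Taylor's formula,
$$\Gamma(x')\le(M+\Gamma(x))\Theta,$$
$$|V(x')-V(x)|\le\sqrt{2h}\,|\langle\nabla V(x),Z\rangle|+hM(M+\Gamma(x))\Theta.$$
It follows that $(\mathbb E\,\Xi^2)^{1/2}\le C(1+\Gamma(x)/M)^2$. If $\Gamma(x)>120M$, Lemma A.2 and $e^{-\ell}\le\varepsilon h$ finish the proof.

Suppose $\Gamma(x)\le120M$. Outside an event of probability at most $3e^{-2\ell}$, we have $\|Z\|^2\le9\bar d$ and $|\langle\nabla V(x),Z\rangle|\le240M\sqrt\ell$. Then $\Theta\le10e^3$. For small $c_0$, the second term of $\Xi$ vanishes and the first is at most $e^{-\ell}$. Cauchy–Schwarz on the exceptional event gives $\mathbb E\,\Xi\le Ce^{-\ell}\le C\varepsilon h$. ∎

#### A.3.3 From kernel error to relative Fisher information

Let $X\sim\rho$, $Y=X+\sqrt hZ$, and $X'\sim\mathsf R_Y$, and let $\rho'$ be the law of $X'$. Denote the laws of $(X,Y)$ and $(X',Y)$ by $P$ and $P'$. Define
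$$\mathcal D=\mathrm{KL}(P\|P'),\qquad\mathcal D'=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid X')\,\|\,\mathcal N(X',hI)\big).$$

**Lemma A.5.** *Suppose $\mathrm{KL}(\rho\|\pi)$ and $\bar\eta=\mathbb E_\rho\eta$ are finite. Then*
$$\mathrm{KL}(\rho'\|\pi)+\mathcal D'+\tfrac12\mathcal D\le\mathrm{KL}(\rho\|\pi)+C\bar\eta,\tag{3}$$
$$h\,\mathrm{FI}(\rho'\|\pi)\le4\mathcal D'+C\bar\eta.\tag{4}$$
*If $\rho$ has a first moment, then also*
$$\mathbb E\|X'-x_{\rm ref}\|-\mathbb E\|X-x_{\rm ref}\|\le C\sqrt{h\mathcal D}.\tag{5}$$

*Proof.* Put $\Delta(x,y)=\Delta_y((x-y)/\sqrt h)$, and let $\widetilde\Delta$ be its projection onto $[-4,4]$. The density bound $e^4$ and the Gaussian Poincaré inequality give
$$\mathbb E_{P'}\Delta^2+h\,\mathbb E_{P'}\|\nabla_x\Delta\|^2\le C\bar\eta.\tag{6}$$
Since $|\Delta-\widetilde\Delta|\le\Delta^2$, we get $\mathbb E_{P'}|\Delta-\widetilde\Delta|\le C\bar\eta$. Since $|w_y|\le2$, Jensen's inequality and the second term of $\eta$ give $\mathbb E_P|\Delta-\widetilde\Delta|\le\bar\eta$.

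Apply (F2) to the bounded function $-2(\widetilde\Delta-\mathbb E_{P'}\widetilde\Delta)$. Its log-exponential moment under $P'$ is at most $C\,\mathbb E_{P'}\Delta^2$. Therefore
$$\mathbb E_{P'}\Delta-\mathbb E_P\Delta\le\tfrac12\mathcal D+C\bar\eta.\tag{7}$$

Let $\Pi(dx,dy)=\pi(dx)\,\mathcal N(x,hI)(dy)$. The density of $\mathsf R_y$ shows that $dP'/d\Pi=e^{\Delta(x,y)+a(y)}$ for some function $a$. As $P$ and $P'$ have the same $Y$-marginal,
$$\mathrm{KL}(\rho'\|\pi)+\mathcal D'=\mathrm{KL}(P'\|\Pi)=\mathbb E_{P'}\Delta+\mathbb Ea(Y),$$
$$\mathrm{KL}(\rho\|\pi)=\mathrm{KL}(P\|\Pi)=\mathcal D+\mathbb E_P\Delta+\mathbb Ea(Y).$$
Here $a(Y)$ is integrable. Indeed, a log-likelihood ratio has integrable negative part under its numerator. The first decomposition thus controls $a_-$, and the second controls $a_+$. Subtracting and using (7) proves (3).

Next, differentiate $\frac{d\rho'}{d\pi}(x)=\int e^{\Delta(x,y)+a(y)}\,\mathcal N(x,hI)(dy)$ weakly. By (6), Fubini's theorem applies and gives
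$$\nabla\log\frac{d\rho'}{d\pi}(x)=\mathbb E\Big[\nabla_x\Delta(x,Y)+\frac{Y-x}h\ \Big|\ X'=x\Big].$$
By (F2), $\mathbb E\|\mathbb E[Y-X'\mid X']\|^2\le2h\mathcal D'$. Together with (6), this proves (4).

Finally, Gaussian concentration and the density bound $e^4$ make $\|\cdot-x_{\rm ref}\|$ sub-Gaussian under $\mathsf R_y$, with proxy $Ch$. Apply (F2) conditionally on $Y$, then Jensen's inequality, to obtain (5). ∎

#### A.3.4 Restarts and completion of the proof

Consider one run with $J=N$. Let $\mu_k$ be the law of $X_k$ restricted to the event that the run reaches $X_k$, and let $m_k$ be its mass. Split it according to the next screen:
$$\mu_k=m_{k+1}\rho_k+\mu_k^{\rm steep}+\mu_k^{\rm other}.$$
Here $\rho_k$ is the law given passage. The measure $\mu_k^{\rm steep}$ collects aborts with $\Gamma>45M$ and has mass $a_k$. The remaining aborts have mass $a_k'$. Then $\mu_{k+1}=m_{k+1}\rho_k'$.

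For a finite measure $\mu=f\pi$, put $\mathcal H(\mu)=\int f\log f\,d\pi$. This functional is superadditive. By Jensen's inequality, a measure of mass $a$ carried by a set $S$ has $\mathcal H\ge a\log(a/\pi(S))$. Lemma A.4 gives $m_{k+1}\mathbb E_{\rho_k}\eta\le C\varepsilon h$. Lemma A.2 and (3) therefore yield
$$\mathcal H(\mu_{k+1})+m_{k+1}\big(\mathcal D_k'+\tfrac12\mathcal D_k\big)+\bar d\,a_k\le\mathcal H(\mu_k)+C\varepsilon h-a_k\log a_k-a_k'\log a_k'.$$
Sum over $k<N$ and use $\mathcal H(\mu_N)\ge m_N\log m_N$. The $2N+1$ numbers $a_k,a_k',m_N$ form a probability vector, so
$$\sum_km_{k+1}\big(\mathcal D_k'+\tfrac12\mathcal D_k\big)+\bar d\sum_ka_k\le K_0+CN\varepsilon h+\log(2N+1)\le CK.\tag{8}$$

There are three kinds of abort.

1. Aborts with $\Gamma>45M$ have probability at most $CK/\bar d\le1/8$, for large $C_1$.
2. Other aborts inside the ball have probability at most $Ne^{-\ell}\le1/8$.
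3. Aborts outside the ball occur only if $B>0$. Let $\widehat X$ be the last state of the run. By (5), (8), and Cauchy–Schwarz,
$$\mathbb E\|\widehat X-x_{\rm ref}\|\le\sqrt{M_{2,0}}+C\sum_km_{k+1}\sqrt{h\mathcal D_k}\le\sqrt{M_{2,0}}+CK/\sqrt\varepsilon.$$
For large $C_2$, Markov's inequality bounds their probability by $1/8$.

Thus $m_k\ge1/2$ for all $k\le N$. Restarting produces the law $\nu=\sum_{k=1}^N\mu_k\big/\sum_{k=1}^Nm_k$. Convexity of FI, (4), and (8) give
$$\mathrm{FI}(\nu\|\pi)\le\frac2N\sum_{k<N}m_{k+1}\mathrm{FI}(\rho_k'\|\pi)\le\frac{CK}{Nh}+C\varepsilon\le C\varepsilon.$$
An iteration costs $\mathcal O(\ell b)$ calls in expectation, and the expected number of runs is at most two. Wald's identity gives $\mathbb EQ\le C\ell Nb$. ∎

### A.4 Proof of Theorem 3.2

We reuse letters from Appendices A.2–A.3 with new meanings. All limits are as $\varepsilon\downarrow0$. By translation, we may choose $x_{\rm ref}$. Applying the Poincaré inequality to $\sqrt f$, with $f=d\nu/d\pi$, gives
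$$\mathrm{TV}(\nu,\pi)^2\le1-(\mathbb E_\pi\sqrt f)^2\le\tfrac14C_P(\pi)\,\mathrm{FI}(\nu\|\pi).\tag{9}$$
We use the cutoff $\chi(t)=(1-(t-1)_+^3)_+^3$. It is $C^2$, nonincreasing, and log-concave. It equals $1$ for $t\le1$ and $0$ for $t\ge2$.

#### A.4.1 The exponent $\alpha-1/2$

Take $d=1$, $x_{\rm ref}=0$, $s=c_1\varepsilon^{-1/2}$, and
$$V_\pm(x)=\frac{x^2}{2s^2}\pm f(x),\qquad f(x)=\chi(|x/s-3|).$$
For small $\varepsilon$, both potentials are $1$-smooth and have initial KL divergence $\mathcal O(\log s)$. Their targets are at an absolute total variation distance $c_2>0$ and have $C_P\le e^2s^2$. For small $c_1$, (9) forces the two output laws to be at distance at least $c_2/2$.

Let the oracle return $x/s^2\pm\xi f'(x)/\varrho$, where $\xi\sim\mathrm{Bernoulli}(\varrho)$. Its $p$-th error moment vanishes for $x<s$ and is at most $C\varrho^{1-p}s^{-p}$ elsewhere. Assumption 2.3 holds with $\varrho=C'\varepsilon^{\alpha-1/2}$, where $C'$ depends on $p,B,G$. Coupled runs agree until some $\xi$ equals $1$. Hence $\varrho\,\mathbb EQ\ge c_2/2$, as required.

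#### A.4.2 A graph with hidden heights

Put $\vartheta=(2-\gamma)/(5-4\gamma)$. It remains to treat the case $(1-\vartheta)\alpha<1/2$. Set
$$d=\lceil10^4\alpha\log(1/\varepsilon)\rceil,\qquad W=\lceil\varepsilon^{-3\alpha}\rceil,\qquad\delta=\varepsilon^{\vartheta\alpha},\qquad H=\delta^{-3},$$
$$\kappa=d^{10}H^{\frac{1-\gamma}{2-\gamma}}=d^{10}\varepsilon^{-(1-\vartheta)\alpha},\qquad\varrho=d^{18q}\varepsilon^{\alpha-1/2}.$$
Let $n$ be the largest even integer at most $\varepsilon^{-1/2}/(d^7\kappa)$. Then $n\to\infty$ and $nW\le e^{d/1000}$. Define
$$Q_*=\lfloor n/(d^2\varrho)\rfloor\asymp\varepsilon^{-\vartheta\alpha}d^{-19-18q}.$$
We will show that some instance requires $\mathbb EQ\ge Q_*/10$.

Partition the *core vertices* $1,\dots,nW$ uniformly at random into $n$ layers of size $W$, indexed by $\mathbb Z_n$. Join each pair in adjacent layers independently with probability $d/W$. A vertex $v$ in layer $\lambda_v$ has height
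$$t_v=\tfrac2n\,\mathrm{dist}_{\mathbb Z_n}(\lambda_v,0)\in[0,1].$$
Attach to vertex $1$ a path of $n$ further vertices, called the *tail*. All tail vertices have height $t_1$.

**Lemma A.6.** *With probability $1-o(1)$, all degrees in the core graph lie in $[d,4d]$, and every function $g$ on the full graph satisfies*
$$\inf_c\sum_v(g_v-c)^2\le Cn^2\sum_{vw\text{ an edge}}(g_v-g_w)^2.\tag{10}$$
*We call such graphs good.*

*Proof.* The degree claim follows from Chernoff's bound. Condition on the layers, and let $L$ be the core Laplacian. Its expectation $\bar L$ has spectral gap $2d(1-\cos(4\theta_0/n))\ge d/n^2$.

By symmetry, all $nW^2$ admissible pairs have the same effective resistance $(e_v-e_w)^\top\bar L^+(e_v-e_w)$. Since $\mathrm{tr}(\bar L^+\bar L)=nW-1$, this resistance is below $1/d$. Applying (F4) on the range of $\bar L$ gives $L\succeq\bar L/2$ with probability $1-o(1)$. This controls the core vertices, with $c$ their mean.

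Effective resistance obeys the triangle inequality. Every tail vertex is therefore within resistance $2n$ of every core vertex. Its term $(g_v-c)^2$ is at most $2n$ times the edge sum, and there are $n$ such terms. ∎

A *list request* returns the core neighbors of a core vertex. A *probe* of an already listed edge $vw$ returns the sign of $t_w-t_v=\pm2/n$.

**Lemma A.7.** *Suppose a randomized procedure makes at most $2Q_*+2$ list requests and $n/100$ probes, and outputs a core vertex $v$. Then*
$$\mathbb P(t_v\ge1/2-1/n)\le0.54+o(1).$$

*Proof.* Add a final request at $v$. We couple the exploration to the following ideal forest.

- A requested vertex not seen before becomes a root with a uniform layer.
- On its first request, a vertex receives $\mathrm{Poisson}(2d)$ children with uniformly chosen unused names.
- Each child's layer differs from its parent's by an independent fair sign.

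The ideal process stops if the names run out.

In the real graph, condition on the history and on the layers of the $S$ vertices seen so far. The remaining layers form a uniform balanced completion, and unexamined pairs remain independent. A new root's layer is within total variation $CS/W$ of uniform. A request finds a new edge to a seen vertex with probability at most $Sd/W$. The numbers of unseen neighbors in the two adjacent layers are independent binomials, each within $C(Sd+d^2)/W$ of $\mathrm{Poisson}(d)$. In the forest, $\mathbb ES\le CQ_*d$. The coupling thus fails with probability at most $CQ_*^2d^2/W=o(1)$.

Work in the forest, and fix all randomness except the root layers and the signs. The procedure is now a decision tree in the probe answers. We may assume that it never repeats a probe. Call a probe *bad* if its edge touches layer $0$ or $n/2$.

A string $s$ of $k$ answers determines the probed edges and the forest built up to the next probe or termination. For any vertex $w$ of that forest and any layer $j$, we claim that
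$$\mathbb P(\text{the first $k$ answers are }s,\ \text{none is bad},\ \lambda_w=j)\le2^{-k}/n.\tag{11}$$
The layers of a fixed forest are uniform over all assignments that place neighbors in adjacent layers. We may therefore generate the component of $w$ outward from $w$, whose layer equals $j$ with probability $1/n$. Whenever the generation reaches a probed edge from a layer other than $0$ or $n/2$, the required height change has probability $1/2$. This proves (11).

Summing (11) over $s$, two endpoints, and two layers shows that any given probe is the first bad one with probability at most $4/n$. Hence some probe is bad with probability at most $0.04$.

The terminal answer strings are prefix-free, so their weights $2^{-k}$ sum to at most one. By (11), $\mathbb P(\text{no bad probe},\lambda_v=j)\le1/n$ for every $j$. At most $n/2+2$ layers have height at least $1/2-1/n$. ∎

#### A.4.3 Embedding the graph

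Fix a good graph, and put $r=d^3$ and $A=d^4$. Independently of the graph, fix points $z_1,\dots,z_{nW}\in\mathbb R^d$ of norm $r$ with $|\langle z_v,z_w\rangle|\le r^2/10$ for $v\ne w$. Scaled random sign vectors work, because $(nW)^2e^{-d/200}<1$. Place the tail at $2z_1,\dots,(n+1)z_1$, and draw edges as segments.

A *candidate segment* is a tail edge or a segment between any two core points. Candidate segments without a common endpoint are more than $r/2$ apart. So are a vertex and a candidate segment not ending there. For the core, this follows from
$$\Big\|\sum c_iz_i\Big\|^2\ge r^2\Big(\sum c_i^2-\tfrac1{10}\big(\sum|c_i|\big)^2\Big)\ge0.6\,r^2.$$
For pairs involving the tail, project onto $z_1$.

Call an object *near* $x$ if it is within $r/4$ of $x$. Near candidate segments pairwise share endpoints. The graph is bipartite, so all its near edges, if there are any, contain a common vertex $v(x)$. If some vertex is near $x$, it is unique and we take it as $v(x)$. In all cases $\|x-z_{v(x)}\|\le3r$.

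Define two log-concave kernels by
$$\phi(y)=e^{-\|y\|^2/2}\chi(8\|y\|/r),\qquad\beta=e^{-\zeta},\qquad\zeta(y)=\begin{cases}\|y\|^2/2,&\|y\|\le d^2,\\ d^2\|y\|-d^4/2,&\|y\|>d^2.\end{cases}$$
For vertices $v$ and edges $e=vw$, put
$$\beta_v(x)=\beta(x-z_v),\qquad\rho_e(x)=\int_0^1\phi\big(x-(1-t)z_v-tz_w\big)\,dt,$$
$$\rho=\sum_v\beta_v+\sum_e\rho_e,\qquad\psi=-\log\rho,\qquad\Omega_\tau=\{\psi<\tau\}.$$

Only near edges contribute to $\rho(x)$ and $\nabla\rho(x)$. The sum has at most $3dnW\le e^d$ terms. Their masses agree up to a factor $1+o(1)$, and each has all but an $o(1)$ fraction of its mass within $2\sqrt d$ of its vertex or edge. Moreover,
$$\rho_e(x)\ge(2r)^{-1}e^{-(\mathrm{dist}(x,e)+1)^2/2}\quad\text{if }\mathrm{dist}(x,e)\le r/9.\tag{12}$$
In particular, $\Omega_A$ carries a $1-o(1)$ fraction of the mass of $\rho$.

On $\Omega_{7A}$ some term is at least $e^{-8A}$, so some edge is within $9d^2$. There we may define the interpolated height
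$$u=\frac{\sum_et_e\rho_e}{\sum_e\rho_e},\qquad t_{vw}=\frac{t_v+t_w}2.$$

**Lemma A.8.** *For $j=1,2$ and small $\varepsilon$:*

1. *$\|\nabla^j\psi\|\le Cr^j$ on $\mathbb R^d$.*
2. *On $\Omega_{7A}$, $|u(x)-t_{v(x)}|\le1/n$ and $\|\nabla^ju\|\le Cr^j/n$.*
3. *On $\Omega_{7A}\setminus\Omega_A$, $\|\nabla\psi\|\ge d/6$ and $\mathrm{tr}\,\nabla^2\psi\le2d$.*

*Proof.* We have $\|\nabla^j\beta_v\|\le Cr^j\beta_v$. For a near edge, $\|\nabla^j\rho_e\|\le Cr^j(\rho_e+e^{-r^2/128})$. If any edge is near, then $\rho\ge\beta_{v(x)}\ge e^{-3d^5}$, which absorbs all the remainders. This proves part 1.

On $\Omega_{7A}$, (12) shows that $\sum_e\rho_e$ also absorbs the remainders. Every near edge has $|t_e-t_{v(x)}|\le1/n$. Subtracting $t_{v(x)}$ and applying the quotient rule proves part 2.

For part 3, write $v=v(x)$. Since $\rho\le e^{-A}$, we have $\zeta(x-z_v)\ge A$. By (12), every edge has $\mathrm{dist}(x,e)^2\ge A$. Convexity of $\zeta$ gives
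$$-\langle x-z_v,\nabla\beta_v\rangle\ge A\beta_v.$$
For a near edge $e=vw$, put $y_t=x-(1-t)z_v-tz_w$. Integrate by parts in $t$ and use $-\langle y,\nabla\phi(y)\rangle\ge\|y\|^2\phi(y)$:
$$-\langle x-z_v,\nabla\rho_e\rangle=-\int_0^1\langle y_t,\nabla\phi(y_t)\rangle\,dt+\phi(y_1)-\rho_e\ge(A-1)\rho_e.$$
Every vertex $w\ne v$ has $\beta_w\le e^{-d^5/5}$. These terms and their gradients are negligible compared with $\rho\ge e^{-7A}$. Hence $\langle x-z_v,\nabla\psi\rangle\ge A/2$, and $\|\nabla\psi\|\ge A/(6r)=d/6$.

Finally, let $\rho^*$ be $\rho$ with the cutoff removed from $\phi$. The function $e^{\|x\|^2/2}\rho^*(x)$ is a mixture of log-convex functions, so $-\nabla^2\log\rho^*\preceq I$. On $\Omega_{7A}$, the difference $\rho-\rho^*$ and its first two derivatives are at most $e^{-d^5}\rho$ in norm. Thus $\nabla^2\psi\preceq2I$ there. ∎

#### A.4.4 The potential and the oracle

**The wall.** Let $\varphi$ be the continuous piecewise linear function that is $1$ on $[4A,5A]$, is $0$ outside $[3A,6A]$, and is linear on the two remaining intervals. Define $S$ by
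$$S(0)=0,\qquad S'=(1+H)^\varphi-1.$$
Since $\log(1+H)\le A$, we have $|S''|\le1+S'$.

**The staircase.** Let $\iota$ be $1$-periodic, with one symmetric triangular bump of area one on $[0,\delta]$ per period. Draw $\theta\sim\mathrm{Unif}[0,1]$ and set $\Sigma(t)=\int_0^t\iota(s/\delta+\theta)\,ds$. For every $t$,
$$|\Sigma(t)-t|\le\delta,\qquad|\Sigma'(t)|\le2/\delta,\qquad\mathbb P_\theta(\Sigma'(t)\ne0)\le\delta.\tag{13}$$
Also $|\Sigma''|\le4H$.

**The tilt.** Put $F=(u-t_1)\chi(\psi-4A-2)$, extended by zero outside $\Omega_{7A}$, and put $\chi_1=\chi(\psi-4A)$. Define
$$T=\chi_1F+(1-\chi_1)\Sigma(F),\qquad U=\psi+S(\psi)-100\,T,$$
$$V(x)=U(x/\kappa),\qquad x_{\rm ref}=\kappa(n+1)z_1.$$
The tilt satisfies $|T|\le2$ and equals $u-t_1$ on $\Omega_{4A}$. Inside the wall it returns to zero through narrow steps, which a query rarely hits. Its gradient is $T_1+T_2+T_3$, where
$$T_1=\chi_1\nabla u,\qquad T_2=(F-\Sigma(F))\nabla\chi_1,\qquad T_3=(1-\chi_1)\Sigma'(F)\nabla F.$$
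Their norms are at most $Cr/n$, $Cr\delta$, and $Cr/\delta$, respectively.

**The oracle.** With independent $\xi_1\sim\mathrm{Bernoulli}(\varrho)$ and $\xi_2\sim\mathrm{Bernoulli}(\delta)$, let
$$\kappa\,\mathcal G(\kappa x,\xi)=(1+S'(\psi))\nabla\psi-100\Big(\frac{\xi_1}\varrho T_1+\frac{\xi_2}\delta T_2+T_3\Big),\tag{14}$$
with the right side evaluated at $x$.

**Lemma A.9.** *For every good graph and every $\theta$, this instance has the parameters stated in Theorem 3.2.*

*Proof.* *Smoothness.* The staircase affects $T$ only where $4A\le\psi\le5A$, and there $S'=H$. Lemma A.8 therefore gives $\|\nabla^2U\|\le Cr^2(1+S'(\psi))$.

Where $S'>0$, we have $\|\nabla\psi\|\ge d/6$. Also $\|\nabla T\|=o(H)$ on $\{4A\le\psi\le5A\}$, and $\|\nabla T\|\le Cr$ elsewhere. Thus $S'(\psi)\le\|\nabla U\|+Cr$, and
$$\|\nabla^2U\|\le d^{10}(1+\|\nabla U\|),\qquad\|\nabla U\|\le d^{10}H.$$
After rescaling,
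$$\|\nabla^2V\|\le1+(d^{10}/\kappa)^{2-\gamma}H^{1-\gamma}\|\nabla V\|^\gamma=1+\|\nabla V\|^\gamma.$$
As $\nabla V$ is locally Lipschitz, this implies Assumption 2.2.

*Noise.* The oracle is unbiased. It is exact unless a core edge is near $x$, and in that case $\|\kappa x-x_{\rm ref}\|\ge\kappa n\asymp d^{-7}\varepsilon^{-1/2}$. Its $p$-th error moment is at most
$$C\varrho^{1-p}\Big(\frac r{\kappa n}\Big)^p+C\delta\le Cd^{-8p}\varepsilon^{p/2-(p-1)(\alpha-1/2)}+C\delta.$$
This is $o(1)$ when $B=0$ and $o((\kappa n)^p)$ when $B>0$. Assumption 2.3 follows.

*Initialization.* We have $\int e^{-U}\le C\int\rho\le e^{Cd}$. Within distance one of $(n+1)z_1$, we have $\rho\ge1/2$, and hence $U\le C$. Therefore $\mathrm{KL}(\mu_0\|\pi)\le d\log(\kappa\sqrt d)+Cd=\mathcal O(d^2)$. ∎

#### A.4.5 Consequences of small Fisher information

**Lemma A.10.** *For every good graph and every $\theta$, $C_P(\pi)\le Cr^4n^2\kappa^2=o(1/\varepsilon)$.*

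*Proof.* By (F3) and scaling, it suffices to bound the Poincaré constant of the law proportional to $\rho e^{-S(\psi)}$ by $Cr^4n^2$. By approximation, we consider smooth bounded $g$ with bounded gradient.

We use a consequence of Cauchy–Schwarz. Suppose $\nu_1\le\nu_2$ are finite measures and $\nu_1$ has at least half the mass of $\nu_2$. Then the $\nu_1$-mean $m$ of $g$ satisfies
$$\int(g-m)^2d\nu_2\le3\inf_c\int(g-c)^2d\nu_2.\tag{15}$$

*Step 1: patching along the graph.* Let $(\tilde\phi,\tilde\beta)$ be either $(\phi,\beta)$ or their restrictions to the balls on which each is at least $e^{-2A}$. Define $\tilde\beta_v$, $\tilde\rho_e$, and $\tilde\rho$ accordingly. By (F3), both normalized kernels have $C_P\le Cd$.

Let $\hat g(z)$ be the mean of $g$ under $\tilde\phi(\cdot-z)$. Since $\tilde\phi\le\tilde\beta$, (15) gives
$$\int(g-\hat g(z_v))^2\tilde\beta_v\le Cd\int\|\nabla g\|^2\tilde\beta_v.$$
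The same bound holds for $\tilde\phi(\cdot-z)$ with center $\hat g(z)$. For $z$ on an edge $e=vw$, integrating $\nabla\hat g=\widehat{\nabla g}$ along the edge gives
$$(\hat g(z)-\hat g(z_v))^2\int\tilde\phi\le4r^2\int\|\nabla g\|^2\tilde\rho_e.$$
Sum these inequalities and apply (10) to $g_v=\hat g(z_v)$:
$$\inf_c\int(g-c)^2\tilde\rho\le Cr^2n^2\int\|\nabla g\|^2\tilde\rho.\tag{16}$$

Center $g$ so that $\int_{\Omega_{A+1}}g\rho=0$. For the unrestricted kernels, (15) and (16) give
$$\int g^2\rho\le Cr^2n^2\int\|\nabla g\|^2\rho.\tag{17}$$
For the restricted kernels, $0\le\rho-\tilde\rho\le e^{d-2A}$, so $\tilde\rho\ge\rho/2$ on $\Omega_{A+1}$. By (12), $\tilde\rho$ is supported in $\Omega_{3A}$. Hence
$$\int_{\Omega_{A+1}}g^2\rho\le Cr^2n^2\int_{\Omega_{3A}}\|\nabla g\|^2\rho.\tag{18}$$

*Step 2: sublevel sets.* Fix $\tau\in[3A,6A]$. Let $\omega$ vanish outside $[A,\tau]$, rise linearly to $1$ on $[A,A+1]$, and remain $1$ until it falls linearly just before $\tau$. The divergence theorem for $g^2\omega(\psi)\rho\nabla\psi$ gives
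$$\int g^2\Big[\omega\big(\|\nabla\psi\|^2-\mathrm{tr}\,\nabla^2\psi\big)-\omega'\|\nabla\psi\|^2\Big]\rho=2\int\omega g\langle\nabla g,\nabla\psi\rangle\rho.$$
By Lemma A.8, $\mathrm{tr}\,\nabla^2\psi\le\|\nabla\psi\|^2/2$ on the support. The falling part of $\omega$ contributes nonnegatively to the left side. Young's inequality yields
$$\frac14\int\omega g^2\|\nabla\psi\|^2\rho\le4\int_{\Omega_\tau}\|\nabla g\|^2\rho+Cr^2\int_{\Omega_{A+1}}g^2\rho.$$
Shrink the falling interval, and use $\|\nabla\psi\|\ge1$ and (18):
$$\int_{\Omega_\tau}g^2\rho\le Cr^4n^2\int_{\Omega_\tau}\|\nabla g\|^2\rho.\tag{19}$$

*Step 3: the wall.* Combine (17) and (19) using
$$e^{-S(\psi)}=e^{-S(6A)}+\int_{3A}^{6A}S'(\tau)e^{-S(\tau)}\mathbf 1_{\Omega_\tau}\,d\tau.\qquad∎$$

#### A.4.6 Completion of the lower bound

Let $E=\{x\in\Omega_{3A}:u(x)>1/2\}$. We first show that $\pi(\kappa E)\ge0.99$.

At least $0.19\,nW$ core vertices have height at least $0.8$, and each has at least $d$ edges. Within $2\sqrt d$ of these edges, $u\ge3/4$. Thus $\Omega_{3A}\cap\{u\ge3/4\}$ carries at least $1/40$ of the mass of $\rho$. The function $e^{-U+100t_1}$ equals $\rho e^{100u}$ on $\Omega_{3A}$ and is at most $C\rho$ elsewhere. Hence $1-\pi(\kappa E)\le40e^{-25}+o(1)$.

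Suppose an algorithm achieves FI at most $\varepsilon$ with $\mathbb EQ<Q_*/10$ on every instance above. By (9), Lemma A.10, and Markov's inequality, it outputs a point of $\kappa E$ within $Q_*$ calls with probability at least $0.89-o(1)$.

Delete the $T_2$ and $T_3$ terms from (14). The resulting run is independent of $\theta$ and of the variables $\xi_2$. By (13), it agrees with the true run for $Q_*$ calls except with probability $2\delta Q_*=o(1)$.

We simulate a call to this reduced oracle at $\kappa x$ as follows.

1. If some candidate segment is near $x$, choose one and request the lists of its core endpoints. This reveals every near edge, and so determines $\psi(x)$ and $\nabla\psi(x)$.
2. If $\xi_1=1$, probe the near core edges, of which there are at most $4d$. This determines $T_1(x)$, because $\nabla u(x)$ depends on the heights only through the differences $t_e-t_{v(x)}$.

The law $\mu_0$ does not depend on the graph, so its samples need no requests. The expected number of probes is at most $4d\varrho Q_*\le4n/d$. It exceeds $n/100$ with probability $o(1)$.

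At the output $\kappa x$, use two more requests to find $v(x)$, and return it. Return vertex $1$ instead if $v(x)$ is undefined or lies on the tail, or as soon as a budget would be exceeded. On success, Lemma A.8 shows that the returned vertex has height at least $1/2-1/n$.

The graph is good with probability $1-o(1)$, so this procedure succeeds with probability at least $0.89-o(1)$. This contradicts Lemma A.7 and proves Theorem 3.2. ∎

## B Related Work

### B.1 Non-Log-Concave Sampling in Fisher Information

Chewi and Wibisono (2026) proved an $\widetilde{\mathcal O}(L\sqrt dK_0/\varepsilon)$ FI guarantee for the proximal sampler, and Chen et al. (2026c) reduced $\sqrt d$ to $d^{1/3}$. These results use exact gradients and global $L$-smoothness. In that setting their dimension dependence is better than ours. Das et al. (2023) obtained an $\varepsilon^{-2}$ stochastic-gradient rate under global smoothness, sub-Gaussian noise, and a moment assumption on the iterates.

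### B.2 Rejection Sampling with Stochastic Gradients

The Poisson acceptance rule, trigonometric path, and clipped minibatch estimator in our backward step come from Chen et al. (2026a,b). The second paper gives total variation guarantees for Hölder gradients under log-concavity or a functional inequality. Our additions are the derivative bound on the clipping error, the one-step inequalities of Lemma A.5, and the entropy analysis of the screen.

### B.3 Lower-Bound Techniques

Chewi et al. (2023) proved the exact-oracle bound $\varepsilon^{-1+o(1)}$. They also used slowly growing dimension and a Poincaré inequality for the hard target. Hiding a gradient behind a Bernoulli variable is standard (Arjevani et al., 2023), and Appendix A.4.1 adapts the two-point argument of Chen et al. (2026b, Proposition 4.1).

The use of a layered graph that looks like a tree is inspired by the glued-trees bound of Childs et al. (2003). Lemma A.10 combines a decomposition in the spirit of Madras and Randall (2002) with a Lyapunov estimate in the spirit of Bakry et al. (2008).
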